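# A Direct Proof of the Han–Verdú Generalization of the Fano Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Han and Verdú showed that the mutual-information form of the Fano inequality holds for any two random variables on a common alphabet, provided the logarithm of the alphabet size is replaced by the infinite-order Rényi entropy. We prove this from the definition of mutual information with one application of $\log t\le t-1$. The proof needs no data processing theorem, log-sum inequality, binary divergence, or optimization. Changing one function in the argument gives their sharper divergence bound, its equality condition (when the mutual information is finite), and their related lower bounds. The alphabet may be any measurable space with measurable diagonal.**

***Index Terms*—Fano inequality, mutual information, Rényi entropy, hypothesis testing.**

## I. THE HAN–VERDÚ INEQUALITY

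Converse proofs in information theory often rest on the fact that a random variable which is hard to guess can agree frequently with another only if their mutual information is large. The Fano inequality expresses this for equiprobable random variables. The main result of Han and Verdú [1] expresses it for arbitrary ones.

Logarithms are natural, $0\log 0=0\cdot\infty=0$, and $h(p)=-p\log p-(1-p)\log(1-p)$. An *alphabet* is a measurable space $\Omega$ whose diagonal is measurable in $\Omega\times\Omega$; countable sets and standard Borel spaces are examples. We write $P_X(x)=P[X=x]$, and denote the infinite-order Rényi entropy by

$$R_\infty(X)=-\log\max_x P_X(x).$$

*Theorem 1 ([1, Theorem 5]):* Let $X$ and $Y$ have a common alphabet, and let $p=P[X=Y]$. Then

$$I(X;Y)\ \ge\ p\,R_\infty(X)-h(p). \tag{1}$$

By symmetry, the same holds with $R_\infty(Y)$.

Throughout, $\bar X$ and $\bar Y$ are independent random variables with the distributions of $X$ and $Y$, and $q=P[\bar X=\bar Y]$. The proof in [1] first applies the data processing theorem to the indicator of the diagonal, obtaining

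$$I(X;Y)\ \ge\ d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}. \tag{2}$$

It then bounds the binary divergence $d$ from below and $q$ from above. To be self-contained, it must also prove the data processing step, usually by applying Jensen's inequality or the log-sum inequality on the diagonal and again on its complement. This approach goes back to Blahut [2] and has become the standard one [3]–[5]; see the survey [6, Sec. 7.2].

A second approach to Fano-type bounds, used by Birgé [7] and Massart [8], starts from the variational formula for divergence [9]. The closest statement to the present argument that we know is in Liu, Fan, and Gündüz [10, Sec. IV-A], who recover the binary divergence by optimizing a variational formula over two-valued test functions.

The proof in Section II belongs to the second family, but it requires neither that formula nor an optimization, and it does not pass through (2). It rests on one observation: the right side of (1) is already the expected logarithm of a two-valued function whose mean under independence is at most one. The textbook proof of $I(X;Y)\ge0$ then proves (1). We obtain Theorems 2, 3, 4, and 6 of [1] in the same way, and Section III treats hypothesis testing. None of the inequalities is new; the contribution is the shorter derivation.

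## II. DIRECT PROOFS OF THE LOWER BOUNDS

Recall that $I(X;Y)=E[\log L(X,Y)]$, where $L$ is the density of $P_{XY}$ with respect to $P_X\times P_Y$, and that $I(X;Y)=\infty$ if there is no such density. In the discrete case, $L(x,y)=P_{XY}(x,y)/(P_X(x)P_Y(y))$.

We begin with the nonnegativity of divergence, in a form familiar from variational bounds on mutual information [9], [11]. Here $X$ and $Y$ may take values in different spaces. Call a measurable function $w\ge0$ a *weight* if $E[w(\bar X,\bar Y)]\le1$.

*Theorem 2:* If $w$ is a weight and $E[\log w(X,Y)]$ exists in $(-\infty,\infty]$, then

$$I(X;Y)\ \ge\ E[\log w(X,Y)].$$

*Proof:* We may assume $I(X;Y)<\infty$. Since $\log t\le t-1$,

$$E\left[\log\frac{w(X,Y)}{L(X,Y)}\right]\ \le\ E\left[\frac{w(X,Y)}{L(X,Y)}\right]-1\ =\int_{\{L>0\}}w\;d(P_X\times P_Y)-1\ \le\ 0. \tag{3}$$

The left side is $E[\log w(X,Y)]-I(X;Y)$. ∎

*Proof of Theorem 1:* Take $m>0$ with $P_X(x)\le m$ for all $x$, and let

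$$w(x,y)=\begin{cases}p/m,&x=y,\\ 1-p,&x\ne y.\end{cases} \tag{4}$$

This is a weight, since $E[w(\bar X,y)]\le m\cdot\frac pm+(1-p)=1$ for every $y$. Hence

$$I(X;Y)\ \ge\ p\log\frac pm+(1-p)\log(1-p)\ =\ p\log\frac1m-h(p).$$

Put $m=\max_xP_X(x)$, or let $m\downarrow0$ if $X$ has no atoms. ∎

The cases $p=0$ and $p=1$ need no separate treatment, because $w(X,Y)$ takes the value zero with probability zero.

Any proof of Theorem 1 must in particular establish $I(X;Y)\ge0$, which is the case where $X$ and $Y$ take values in disjoint sets. Display (3) with $w=1$ is the usual proof of that fact. Thus the only additional work for the general theorem is to take the two averages of (4).

The choice (4) is Kelly's proportional bet [12]. A gambler stakes a fraction $p$ of a unit capital on agreement, with return $1/m$ per unit staked, and the rest on disagreement, with return $1$. Neither bet is favorable under independence. Under the true distribution, the expected logarithm of the final capital is $p\log(1/m)-h(p)$.

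Since $E[w(\bar X,\bar Y)]\le qp/m+1-p$, the function (4) is in fact a weight for every positive $m\ge q$. Letting $m\downarrow q$ gives [1, Theorem 4]:

$$I(X;Y)\ \ge\ p\log\frac1q-h(p).$$

Making both bets exactly fair gives (2). Its equality condition, obtained in [1] from the chain rule for divergence, can be read from (3).

*Theorem 3 ([1, Theorem 3]):* If $X$ and $Y$ have a common alphabet, then $I(X;Y)\ge d(p\|q)$. The two sides are finite and equal if and only if there are constants $\alpha,\beta$ such that $P_{XY}$ has the density

$$L(x,y)=\begin{cases}\alpha,&x=y,\\ \beta,&x\ne y\end{cases} \tag{5}$$

with respect to $P_X\times P_Y$.

*Proof:* We may assume $I(X;Y)<\infty$, which is automatic under (5). Then $L$ exists, so $q=0$ forces $p=0$, and $q=1$ forces $p=1$. With $0/0=0$, let

$$w(x,y)=\begin{cases}p/q,&x=y,\\ (1-p)/(1-q),&x\ne y.\end{cases} \tag{6}$$

Then $E[w(\bar X,\bar Y)]=1$ and $E[\log w(X,Y)]=d(p\|q)$, so Theorem 2 gives the bound.

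If equality holds, both inequalities in (3) are tight. Since $\log t=t-1$ only at $t=1$, the first gives $w=L$ on $\{L>0\}$. The second gives $w=0$ on $\{L=0\}$. Both statements hold almost everywhere under $P_X\times P_Y$, and (5) follows. Conversely, (5) gives $p=\alpha q$ and $1-p=\beta(1-q)$, so that

$$I(X;Y)=p\log\alpha+(1-p)\log\beta=d(p\|q).\qquad∎$$

On a countable alphabet $L$ always exists, so $d(p\|q)$ is finite and (5) characterizes equality with no finiteness proviso. This is the condition stated in [1]. The weight (6) is the likelihood ratio of the indicator of the diagonal; comparing $L$ with the likelihood ratio of a statistic is an idea of Kullback and Leibler [13].

Other reference marginals are accommodated by dividing the weight by their likelihood ratios. Below, $D$ denotes divergence.

*Theorem 4 ([1, Theorem 2]):* Let $X,Y,U,V$ have a common alphabet, with $U$ and $V$ independent, and let $r=P[U=V]$. Then

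$$I(X;Y)+D(P_X\|P_U)+D(P_Y\|P_V)\ \ge\ d(p\|r).$$

*Proof:* We may assume the three terms on the left are finite. Then $f=dP_X/dP_U$ and $g=dP_Y/dP_V$ exist, and $P_{XY}\ll P_X\times P_Y\ll P_U\times P_V$. We can therefore define $v$ by (6), with $r$ in place of $q$. Let

$$w(x,y)=\frac{v(x,y)}{f(x)g(y)}$$

where the denominator is positive, and $w=0$ elsewhere. Then $E[w(\bar X,\bar Y)]\le E[v(U,V)]=1$, and

$$E[\log w(X,Y)]=d(p\|r)-D(P_X\|P_U)-D(P_Y\|P_V).$$

Apply Theorem 2. ∎

The last bound of this section has a separate proof in [1], based on the log-sum inequality. Here it suffices to replace $m$ by $P_X(x)$ in (4).

*Theorem 5 ([1, Theorem 6]):* Let $X$ and $Y$ have a common alphabet, with $X$ discrete and $H(X)$ possibly infinite. Let $\rho$ be the infimum of $P[Y=x\mid X=x]$ over the atoms $x$ of $X$. Then

$$I(X;Y)\ \ge\ \rho H(X)-h(p).$$

*Proof:* Let $w(x,x)=p/P_X(x)$ when $x$ is an atom of $X$, and let $w=1-p$ at all other pairs. As before, $E[w(\bar X,y)]\le p+(1-p)=1$ for every $y$. By Theorem 2, summing over the atoms,

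$$I(X;Y)\ \ge\ \sum_xP[X=Y=x]\log\frac1{P_X(x)}-h(p)\ \ge\ \rho H(X)-h(p).\qquad∎$$

## III. APPLICATION TO HYPOTHESIS TESTING

Let the hypothesis $X$ take finitely or countably many values, and let $Z$ be an arbitrary observation. The smallest error probability attainable without observing $Z$ is $\epsilon_X=1-\max_xP_X(x)$.

For the maximum *a posteriori* test, which does at least as well as a constant guess, the next bound is [1, Theorem 9]. It is derived there from (2), data processing for mutual information, and a monotonicity property of $d$. Placing the test inside the weight replaces all three steps.

*Theorem 6:* Let $X$ be discrete, and suppose that the test $\phi$ has error probability $\epsilon=P[\phi(Z)\ne X]\le\epsilon_X$. Then

$$I(X;Z)\ \ge\ d(\epsilon\|\epsilon_X).$$

*Proof:* We apply Theorem 2 to $(X,Z)$. If $\epsilon_X=0$, the right side is zero and the weight $w=1$ suffices. Otherwise $0<\epsilon_X<1$, and

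$$\alpha=\frac{1-\epsilon}{1-\epsilon_X}\ \ge\ 1\ \ge\ \beta=\frac{\epsilon}{\epsilon_X}.$$

Let $w(x,z)=\alpha$ if $x=\phi(z)$, and $w(x,z)=\beta$ otherwise. For every $z$,

$$E[w(\bar X,z)]=\beta+(\alpha-\beta)P_X(\phi(z))\ \le\ \beta+(\alpha-\beta)(1-\epsilon_X)=1.$$

Thus $w$ is a weight, and $E[\log w(X,Z)]=(1-\epsilon)\log\alpha+\epsilon\log\beta=d(\epsilon\|\epsilon_X)$. ∎
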